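\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\spt}{\operatorname{spt}}
\newcommand{\Ad}{\operatorname{Ad}}

\begin{document}

\title{Multi-marginal optimal transport with pairwise quadratic cost on Riemannian manifolds: Monge solutions and rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study optimal transport with $m\geq 3$ marginals and cost $\sum_{i<j}d^2(x_i,x_j)$ on a complete Riemannian manifold. In Euclidean space the optimizer is induced by a map, by a theorem of Gangbo and \'Swi\c{e}ch, and Pass asked whether this theorem extends to manifolds. We show that, within broad classes of manifolds, it instead characterizes Euclidean space. Monge solutions fail to exist, for suitable smooth densities, on every compact manifold, and on every manifold other than $\R^n$ which has a cut point, is non-positively curved, is a surface, is homogeneous, or covers a compact manifold. With no geometric hypothesis, $\R^n$ is the only manifold on all of whose powers the theorem holds.

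We also show that the theorem does survive on sets of diameter at most a constant times $(\kappa\min\{n,m-2\})^{-1/2}$, below the injectivity scale, where $\kappa$ bounds the curvature. This order is sharp.
\end{abstract}

\section{Introduction}

Multi-marginal optimal transport seeks the cheapest way to couple several probability measures. It appears in matching theory, in the study of barycenters of measures and in density functional theory; see the survey \cite{Psurvey}. Let $M$ be a smooth, connected, complete Riemannian manifold of dimension $n\geq1$, with distance $d$, and let $\mu_1,\dots,\mu_m$ be compactly supported Borel probability measures on $M$. Given a continuous cost $c$, one minimizes
\begin{equation}\tag{MK}\label{MK}
\int_{M^m}c(x_1,\dots,x_m)\,d\gamma
\end{equation}
over the measures $\gamma$ on $M^m$ with marginals $\mu_1,\dots,\mu_m$. A minimizer always exists. It is called a \emph{Monge solution} if $x_2,\dots,x_m$ are $\gamma$ almost everywhere given by functions of $x_1$.

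For $m=2$, $c=d^2$ and $\mu_1$ absolutely continuous, the minimizer is unique and is a Monge solution. This is Brenier's theorem in $\R^n$ \cite{Br} and McCann's theorem on manifolds \cite{Mc}; neither curvature nor topology is an obstruction. The basic result for $m\geq3$ is due to Gangbo and \'Swi\c{e}ch \cite{GS}, who reached the same conclusion in $\R^n$ for
\begin{equation}\label{cost}
c(x_1,\dots,x_m)=\sum_{i<j}\tfrac12 d^2(x_i,x_j).
\end{equation}

Pass \cite[Remark 5.1.2]{P} asked whether their theorem extends to manifolds, and named \eqref{cost} as the most obvious cost for such an extension. He then took another route. In $\R^n$, the cost \eqref{cost} is a multiple of the barycentric cost $\inf_z\sum_i d^2(x_i,z)$, which belongs to the matching theory of Carlier and Ekeland \cite{CE}, and he proved existence and uniqueness of Monge solutions for the barycentric cost on Hadamard manifolds. That result has since been carried to compact manifolds by Kim and Pass \cite{KPman} and, under suitable hypotheses, to Alexandrov spaces \cite{Ji}, RCD spaces \cite{HLZ} and sub-Riemannian manifolds \cite{Lin}. The two costs differ once $M$ is curved, and these results do not apply to \eqref{cost}. To our knowledge, the question for \eqref{cost} has not been settled even on the sphere or the hyperbolic plane.

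Our main result, Theorem \ref{main}, gives a negative answer in the form of a rigidity theorem. Fix $m\geq3$, and suppose that $M$ has a cut point, or has no focal points, or is a surface, or covers a compact manifold, or is homogeneous. Then either $M$ is isometric to $\R^n$, or there are marginals with smooth, compactly supported densities for which \eqref{MK} has \emph{no} Monge solution. In the second case the minimizer we construct is unique, and divides the mass at each $x_1$ between exactly two destinations. This classifies all compact manifolds, all complete surfaces, all manifolds of non-negative Ricci curvature, and all the Hadamard manifolds considered in \cite{P}. On a Hadamard manifold, a single tangent plane of non-zero curvature is enough to destroy the conclusion of Gangbo and \'Swi\c{e}ch.

The proof has two ingredients. The first turns a pair of configurations in $M^m$ into smooth marginals with no Monge solution. It is a partial converse, for the cost \eqref{cost}, to the sufficient condition of Kim and Pass known as twist on splitting sets \cite{KPtwist}. Optimizers which are not graphs are known for other costs \cite{CN,Ploc}, as are problems with no Monge solution at all \cite{MP,GKR}, most recently for the Coulomb cost with a smooth density \cite{Cou}. Here the construction shows that existence of Monge solutions imposes an inequality on every parallelogram in every normal coordinate chart.

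The second ingredient is a geometric consequence of this inequality, valid on every complete manifold (Theorem \ref{holder}). There are no cut points, and all the exponential maps and their inverses obey a H\"older estimate with universal constants, at all points and all scales. No curvature bound is assumed. Roughly speaking, geodesics can neither branch nor merge when $M$ is viewed from far away. We deduce flatness from this in each of the classes above. For surfaces we use the integral identity of E. Hopf \cite{Ho}. Hopf's method was developed on non-compact surfaces in \cite{BK,BE}; see \cite{GGS,CG} for the related rigidity of the parallel postulate.

The obstruction just described is global, and we also determine the scale at which curvature can begin to matter. Put $N=\min\{n,m-2\}$. If the sectional curvatures are bounded in absolute value by $\kappa$, and the supports lie in a set of diameter $D$ below the injectivity scale, then the Gangbo--\'Swi\c{e}ch theorem holds as soon as $\kappa D^2\leq\varepsilon_0/N$, with $\varepsilon_0$ universal. In particular, one diameter works for every number of marginals. On the unit sphere the theorem fails with $D^2\leq12/N$. Finally, we prove that $\R^n$ is the only complete manifold on all of whose powers the theorem holds for all $m$. For a single manifold of dimension $n\geq3$ we do not remove the hypotheses of Theorem \ref{main} altogether; Remark \ref{left} describes what is left.

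Section 2 lists our hypotheses and the results we quote. Section 3 contains the construction of marginals and the estimate on exponential maps. We prove the main theorem in Section 4. Section 5 treats small supports, the sphere, and products.

\section{Preliminaries}

From now on $c$ is the cost \eqref{cost} and $m\geq3$. This section fixes notation and collects the known facts used below.

\subsection{Definitions and assumptions on $M$}

Write $f(x,y)=\frac12d^2(x,y)$. We use the following standard facts; see \cite{Sa} for background. The relation ``$y$ is a cut point of $x$'' is symmetric and closed, and the cut locus of a point has measure zero. The map $\exp_x$ is a diffeomorphism from an open star-shaped set $\Omega_x\subseteq T_xM$ onto the complement of the cut locus of $x$; its inverse is denoted $\log_x$. Away from cut pairs $f$ is smooth, $\nabla_xf(x,y)=-\log_xy$, and $D^2_{xy}f$ is non-degenerate. If $M$ has no cut points, then every geodesic minimizes, there are no conjugate points, and each $\exp_x:T_xM\to M$ is a diffeomorphism. If $M$ has a cut point, then some pair of points is joined by two distinct minimizing geodesics \cite{Bi}.

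We also need the first variation formula at possibly cut pairs. Let $y(\epsilon),z(\epsilon)$ be smooth curves with $d(y(0),z(0))=\ell>0$. Then, as $\epsilon\downarrow0$,
\begin{equation}\label{firstvar}
d(y(\epsilon),z(\epsilon))=\ell+\epsilon\min_\eta\big[\langle\dot z(0),\dot\eta(\ell)\rangle-\langle\dot y(0),\dot\eta(0)\rangle\big]+o(\epsilon),
\end{equation}
where $\eta$ runs over the unit speed minimizing geodesics from $y(0)$ to $z(0)$.

For $p\in M$ and $a,b\in T_pM$ we set
\[
\rho_p(a,b)=d(\exp_pa,\exp_pb),\qquad F_p(a,b)=\tfrac12\rho_p(a,b)^2 .
\]

In the main theorem we assume that \emph{at least one} of the following holds.
\begin{description}
\item[H1] $M$ has a cut point.
\item[H2] $M$ has no focal points: every non-zero Jacobi field with $J(0)=0$ has strictly increasing length for $t>0$.
\item[H3] $n=2$.
\item[H4] $M$ is a Riemannian covering of a compact manifold.
\item[H5] The isometry group of $M$ is transitive.
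\end{description}
Condition \textbf{H1} holds whenever $M$ is not diffeomorphic to $\R^n$. By the splitting theorem, it also holds whenever $M$ is non-flat with non-negative Ricci curvature. Condition \textbf{H2} holds whenever the sectional curvature is non-positive.

We say that $M$ \emph{admits a two-valued optimizer} with $m$ marginals if there are $\mu_1,\dots,\mu_m$, with smooth compactly supported densities, for which \eqref{MK} has exactly one solution, and this solution has the form
\begin{equation}\label{twovalued}
\gamma=\tfrac12(\mathrm{Id},T^+)_\#\mu_1+\tfrac12(\mathrm{Id},T^-)_\#\mu_1 ,
\end{equation}
where $T^\pm$ are smooth maps into $M^{m-1}$ which differ at every point of $\spt\mu_1$. Such marginals have no Monge solution.

\subsection{Duality and exchanges}

Given $x^+,x^-\in M^m$, define
\begin{equation}\label{wij}
w_{ij}=f(x_i^+,x_j^-)+f(x_i^-,x_j^+)-f(x_i^+,x_j^+)-f(x_i^-,x_j^-),
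\qquad W(A)=\sum_{i\in A,\ j\notin A}w_{ij}.
\end{equation}
Thus $W(A)$ is the change in $c(x^+)+c(x^-)$ when the entries with index in $A$ are exchanged. Note that $w_{ij}=0$ if $x_i^+=x_i^-$ or $x_j^+=x_j^-$.

The following form of Kellerer's duality theorem \cite{Ke} is standard; see \cite[Theorem 2.1]{P1}.

\begin{theorem}\label{duality}
There are continuous functions $u_i$ on $\spt\mu_i$ such that $\sum_iu_i(x_i)\leq c(x_1,\dots,x_m)$, with equality on the support of every solution of \eqref{MK}. One may take
\[
u_1(x)=\min\Big\{c(x,x_2,\dots,x_m)-\sum_{j\geq2}u_j(x_j):\ x_j\in\spt\mu_j\Big\},
\]
which is defined and locally Lipschitz on all of $M$.
\end{theorem}

In particular, $W(A)\geq0$ for every $A$ if $x^+$ and $x^-$ lie in the support of a solution.

\subsection{Conjugate points and growth}

Let $SM$ be the unit tangent bundle and $\Lambda$ the Liouville measure, which is invariant under the geodesic flow. On a surface we give each fibre mass $2\pi$. The first result is Hopf's construction \cite{Ho}; see \cite{BE} for the non-compact setting.

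\begin{theorem}\label{hopf}
On a complete surface without conjugate points, with Gauss curvature $K$, there is a locally bounded Borel function $U:SM\to\R$ which solves $\dot U+U^2+K=0$ along every orbit of the geodesic flow.
\end{theorem}

The second is Lebedeva's extension \cite{Le} of the Burago--Ivanov theorem on tori \cite{BI}.

\begin{theorem}\label{lebedeva}
A compact Riemannian manifold without conjugate points whose fundamental group has polynomial growth is flat.
\end{theorem}

The third is due to Guivarc'h \cite{Gu} and Jenkins \cite{Je}.

\begin{theorem}\label{typeR}
If a connected Lie group $G$ has polynomial growth, then every eigenvalue of $\Ad(g)$, $g\in G$, has modulus one.
\end{theorem}

\section{Monge solutions and the exponential map}

In this section we show that a manifold with no two-valued optimizer has uniformly controlled exponential maps. None of \textbf{H1}--\textbf{H5} is assumed. We begin with the construction of marginals.

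\begin{proposition}\label{construct}
Let $x^+\neq x^-$ be points of $M^m$ with $x_1^+=x_1^-$, and put $I=\{i:x_i^+\neq x_i^-\}$. Suppose that
\begin{enumerate}
\item no two entries of $x^+$, and no two entries of $x^-$, are cut points of each other;
\item $\nabla_{x_j}c(x^+)=\nabla_{x_j}c(x^-)$ for every $j\notin I$;
\item $W(A)>0$ for every non-empty proper subset $A$ of $I$.
\end{enumerate}
Then $M$ admits a two-valued optimizer, with each $\mu_i$ supported in any prescribed neighbourhood of $\{x_i^+,x_i^-\}$.
\end{proposition}

\begin{proof}
Relabel so that $m\in I$. We construct dual potentials near the points $x_i^\pm$, starting with their values at these points.

For $\sigma\in\{+1,-1\}^m$ let $x^\sigma=(x_1^{\sigma_1},\dots,x_m^{\sigma_m})$. Since $c$ is a sum of pair terms, $c(x^\sigma)$ is a polynomial of degree at most two in the variables $\sigma_i$, $i\in I$. Its odd part is therefore linear, say $\sum_{i\in I}\beta_i\sigma_i$. Its even part is
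\[
\tfrac12\big[c(x^\sigma)+c(x^{-\sigma})\big]=\tfrac12\big[c(x^+)+c(x^-)\big]+\tfrac12W(A_\sigma),
\qquad A_\sigma=\{i\in I:\sigma_i=-1\}.
\]
Set $\alpha_i^\pm=\pm\beta_i$ for $i\in I$, $\alpha_1^\pm=\frac12[c(x^+)+c(x^-)]$, and $\alpha_j^\pm=0$ otherwise. Then
\begin{equation}\label{gap}
c(x^\sigma)-\sum_i\alpha_i^{\sigma_i}=\tfrac12W(A_\sigma).
\end{equation}
This is zero at $x^+$ and $x^-$, and positive at every other $x^\sigma$.

Let $\xi_i$ be normal coordinates centered at $x_i^\pm$. For $i<m$ and a large constant $\lambda$, define
\[
u_i^\pm(\xi_i)=\alpha_i^\pm+\langle\nabla_{x_i}c(x^\pm),\xi_i\rangle-\tfrac\lambda2|\xi_i|^2 .
\]
By the second hypothesis, $u_j^+=u_j^-$ for $j\notin I$. The function $\Phi^\pm=c-\sum_{i<m}u_i^\pm$ is smooth near $x^\pm$. At that point its gradient in $\hat\xi=(\xi_1,\dots,\xi_{m-1})$ vanishes, and its Hessian in $\hat\xi$ is $\lambda\,\mathrm{Id}$ plus a matrix independent of $\lambda$. For large $\lambda$, the implicit function theorem and strict convexity give a smooth map $S^\pm=(S_1^\pm,\dots,S_{m-1}^\pm)$, with $S^\pm(0)=0$, such that near $x^\pm$
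\[
\Phi^\pm(\hat\xi,\xi_m)\geq u_m^\pm(\xi_m):=\Phi^\pm(S^\pm(\xi_m),\xi_m),
\]
with equality exactly when $\hat\xi=S^\pm(\xi_m)$. By \eqref{gap}, $u_m^\pm(0)=\alpha_m^\pm$. Implicit differentiation gives
\[
DS_i^\pm(0)=-\lambda^{-1}D^2_{x_ix_m}f(x_i^\pm,x_m^\pm)+O(\lambda^{-2}).
\]
Fix $\lambda$ so large that all these matrices are invertible. Near $x^\pm$, the graph of $S^\pm$ is then also the graph of a map $T^\pm=(T_2^\pm,\dots,T_m^\pm)$ over $x_1$, and each $T_i^\pm$ is a local diffeomorphism.

Choose small neighbourhoods $V_i^\pm$ of $x_i^\pm$, disjoint for $i\in I$ and equal for $i\notin I$. The functions $u_i^\pm$ define a single function $u_i$ on $V_i=V_i^+\cup V_i^-$. The product $\prod_iV_i$ is a union of boxes, one around each $x^\sigma$. On the boxes around $x^\pm$ we have $c\geq\sum_iu_i$, with equality exactly on the graph of $S^\pm$. On all other boxes $c>\sum_iu_i$, by \eqref{gap} and continuity.

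Let $\mu_1$ have a smooth density, supported so close to $x_1^+$ that $(\mathrm{Id},T^\pm)$ takes its support into $\prod_iV_i^\pm$. Define $\gamma$ by \eqref{twovalued}, and let $\mu_2,\dots,\mu_m$ be its other marginals. They have smooth, compactly supported densities. Every measure with these marginals is concentrated on $\prod_iV_i$. Its cost is therefore at least $\sum_i\int u_i\,d\mu_i$, with equality exactly when it is concentrated on the graphs of $S^+$ and $S^-$. So $\gamma$ is optimal. As $V_m^+$ and $V_m^-$ are disjoint, these two graphs form a single graph over $x_m$, which carries only one measure with last marginal $\mu_m$. Hence $\gamma$ is the only solution.
\end{proof}

\begin{lemma}\label{parallelogram}
Suppose that, for some $m\geq3$, $M$ admits no two-valued optimizer. Then, for every $p\in M$ and all $a,b,h$ with $a,a+h,b,b+h\in\Omega_p$,
\begin{equation}\label{par}
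F_p(a,b)+F_p(a+h,b+h)\leq F_p(a+h,b)+F_p(a,b+h).
\end{equation}
\end{lemma}

\begin{proof}
Suppose that \eqref{par} fails, so that $h\neq0$. Consider
\[
x^+=(p,\dots,p,\exp_p(a+h),\exp_pb),\qquad x^-=(p,\dots,p,\exp_pa,\exp_p(b+h)).
\]
Failure of \eqref{par} is an open condition, and cut loci have measure zero. After perturbing $b$, we may therefore assume the first hypothesis of Proposition \ref{construct}. For $j\leq m-2$, both gradients $\nabla_{x_j}c(x^\pm)$ equal $-(a+b+h)$. Finally $I=\{m-1,m\}$, and the failure of \eqref{par} says that $w_{m-1,m}>0$. The proposition gives a contradiction.
\end{proof}

In $\R^n$ the right side of \eqref{par} exceeds the left by $|h|^2$, so the inequality does not detect curvature at small scales. Its force comes from long, thin configurations.

\begin{theorem}\label{holder}
Suppose that, for some $m\geq3$, $M$ admits no two-valued optimizer. Then $M$ has no cut points, and for all $p\in M$, $R>0$ and $a,b\in T_pM$ with $|a|,|b|\leq R$,
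\begin{equation}\label{hol}
\frac{|a-b|^2}{8R}\ \leq\ d(\exp_pa,\exp_pb)\ \leq\ 4R^{3/4}|a-b|^{1/4}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: there are no cut points.} Otherwise there is a unit speed geodesic $\zeta:\R\to M$ such that $\zeta|_{[0,\ell]}$ is one of at least two minimizing geodesics between its endpoints. Neither endpoint is a cut point of $p=\zeta(\ell/2)$. For small $\epsilon>0$ we may thus apply \eqref{par} to vectors tangent to $\zeta$, obtaining
\[
\ell^2+d^2(\zeta(\epsilon),\zeta(\ell+\epsilon))\leq(\ell-\epsilon)^2+d^2(\zeta(0),\zeta(\ell+\epsilon)).
\]
For a unit speed minimizing geodesic $\eta$ from $\zeta(0)$ to $\zeta(\ell)$, put $P_\eta=\langle\dot\eta(0),\dot\zeta(0)\rangle$ and $Q_\eta=\langle\dot\eta(\ell),\dot\zeta(\ell)\rangle$. By \eqref{firstvar}, the terms of order $\epsilon$ give
\[
\min_\eta(Q_\eta-P_\eta)\leq-1+\min_\eta Q_\eta .
\]
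A minimizer $\eta$ on the left must have $P_\eta\geq1$, and so equals $\zeta$. The left side is therefore zero. It follows that $Q_\eta=1$, hence $\eta=\zeta$, for \emph{every} $\eta$. This is a contradiction.

\emph{Step 2: an inequality along straight lines.} Fix $p$ and write $\rho=\rho_p$, $F=F_p$. By Step 1, $F$ is smooth and \eqref{par} holds on all of $T_pM$. Replacing $h$ by $\epsilon h$ and letting $\epsilon\to0$, we find
\[
\partial_s\partial_tF(a+sh,a+th)\leq0\qquad\text{for all }a,h,s,t .
\]
Integrate over $[s_0,s_1]\times[s_1,s_2]$, where $s_0\leq s_1\leq s_2$. Since $F$ vanishes on the diagonal,
\begin{equation}\label{super}
\rho(a_0,a_1)^2+\rho(a_1,a_2)^2\leq\rho(a_0,a_2)^2\qquad\text{whenever }a_1\in[a_0,a_2]\subset T_pM.
\end{equation}
We shall also use that $\big||a|-|b|\big|\leq\rho(a,b)\leq|a|+|b|$, and that $\rho(sa,ta)=|s-t||a|$.

\emph{Step 3: the lower bound.} Assume $|a|\geq|b|$ and let $q=(a+b)/2$. Then $|a|^2-|q|^2\geq|a-b|^2/4$, and \eqref{super} gives
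\[
\rho(a,b)\geq\rho(a,q)\geq|a|-|q|\geq\frac{|a-b|^2}{8R}.
\]

\emph{Step 4: the upper bound.} Write $|a-b|=\tau^2R$. Since $\rho(a,b)\leq2R$, we may assume $0<\tau<1$. The idea is to move $a$ slightly towards the origin, so that the straight line joining it to $b$ passes close to the origin. Put
\[
a_1=(1-\tau)a,\qquad a_0=\frac{1-\tau}{\tau}(a-b).
\]
Then $a_1=\tau a_0+(1-\tau)b$, $|a_0|=(1-\tau)\tau R$, and $|b|-|a_1|\leq(\tau^2+\tau)R$. By \eqref{super},
\begin{align*}
\rho(a_1,b)^2&\leq\rho(a_0,b)^2-\rho(a_0,a_1)^2\leq(|b|+|a_0|)^2-(|a_1|-|a_0|)^2\\
&=(|b|+|a_1|)(|b|-|a_1|+2|a_0|)\leq6\tau R^2 .
\end{align*}
Hence $\rho(a,b)\leq\tau R+\sqrt{6\tau}\,R\leq4\sqrt\tau\,R$, which is the claim.
\end{proof}

\section{Flatness and non-existence of Monge solutions}

We now prove that the conclusion of Theorem \ref{holder} forces flatness under each of \textbf{H2}--\textbf{H5}, and then deduce the main theorem. In the next three lemmas, $M$ is assumed to have no cut points and to satisfy \eqref{hol}.

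For a unit speed geodesic $\zeta:\R\to M$, the Busemann functions
\[
\beta^\pm(q)=\lim_{T\to\infty}\big[d(q,\zeta(\pm T))-T\big]
\]
are $1$-Lipschitz, the convergence is locally uniform, and $\beta^\pm(\zeta(t))=\mp t$.

\begin{lemma}\label{focal}
Under \textbf{H2}, $M$ is flat.
\end{lemma}

\begin{proof}
By \textbf{H2}, the distance from any point is convex along geodesics. So, for any $\zeta$, both $\beta^+$ and $\beta^-$ are convex. Let $q$ be a point at which both are differentiable.

For large $T$ put $p=\zeta(-T)$ and $L=d(p,q)=T+O(1)$. Let $\eta_T$ be the unit speed geodesic with $\eta_T(-L)=p$ and $\eta_T(0)=q$. The lower bound in \eqref{hol} shows that $a=\log_p\zeta(0)$ and $b=\log_pq$ satisfy $|a-b|=O(T^{1/2})$. The upper bound, applied to $2a$ and $2b$, then gives
\[
d(\zeta(T),\eta_T(L))=O(T^{7/8}).
\]
Thus $\beta^+(\eta_T(L))=-T+o(T)$. By convexity, for each fixed $t>0$,
\[
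\beta^+(\eta_T(t))\leq\beta^+(q)+\frac tL\big[\beta^+(\eta_T(L))-\beta^+(q)\big]=\beta^+(q)-t+o(1).
\]
On the other hand, $d(\eta_T(t),\zeta(-T))-T=L-T+t$ tends to $\beta^-(q)+t$. A subsequential limit $\eta$ of the $\eta_T$ therefore satisfies
\[
\beta^+(\eta(t))\leq\beta^+(q)-t,\qquad\beta^-(\eta(t))=\beta^-(q)+t\qquad(t>0).
\]
Both functions are $1$-Lipschitz, so $\nabla\beta^-(q)=\dot\eta(0)=-\nabla\beta^+(q)$.

This holds for almost every $q$, so $\beta^++\beta^-$ is constant. Hence $\beta^-$ is both convex and concave along every geodesic. At a point $q$ as above we get $\beta^-(\exp_qv)=\beta^-(q)+\langle\nabla\beta^-(q),v\rangle$. So $\beta^-$ is smooth, and its Hessian vanishes. Its gradient is a parallel vector field extending $\dot\zeta(0)$. As $\dot\zeta(0)$ was an arbitrary unit vector, $M$ is flat.
\end{proof}

\begin{lemma}\label{surface}
Under \textbf{H3}, $M$ is flat.
\end{lemma}

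\begin{proof}
We write $|E|$ for the area of $E$, and $C$ for universal constants.

\emph{Step 1: $|B(x,r)|\leq Cr^2$ for all $x$ and $r$.} Let $\Sigma$ be a geodesic segment of length $4r$ centered at $x$, and let $p\in B(x,r)\setminus\Sigma$. Write the endpoints of $\Sigma$ as $\exp_pa$ and $\exp_pb$, so that $r\leq|a|,|b|\leq3r$. Let $\theta$ be the angle between $a$ and $b$, and put $b'=|a|b/|b|$. Then $|a-b'|\leq3r\theta$, and \eqref{hol} gives
\[
2r\leq\rho_p(a,b)-\rho_p(b,b')\leq\rho_p(a,b')\leq12r\theta^{1/4}.
\]
The directions from $p$ to points of $\Sigma$ form a connected set, which therefore has measure at least $6^{-4}$. Geodesics in these directions meet $\Sigma$ within time $3r$. By Santal\'o's formula, the set of all unit vectors whose geodesic meets $\Sigma$ within time $3r$ has Liouville measure at most
\[
3r\cdot4r\int_0^{2\pi}|\sin\phi|\,d\phi=48r^2 .
\]
Hence $|B(x,r)|\leq48\cdot6^4r^2$.

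\emph{Step 2: the function $U$ of Theorem \ref{hopf} is square integrable.} For $\psi\in C_c^\infty(M)$, the derivative of $\psi U$ along the geodesic flow has integral zero. Thus
\begin{equation}\label{hopfid}
\int_{SM}\psi U^2\,d\Lambda=-2\pi\int_MK\psi+\int_{SM}U(v)\langle\nabla\psi,v\rangle\,d\Lambda(v).
\end{equation}
In polar coordinates about any point $p$, the metric is $dr^2+J^2d\theta^2$, where $J_{rr}=-KJ$, $J(0,\theta)=0$ and $J_r(0,\theta)=1$. Integrating by parts twice in $r$ gives
\begin{equation}\label{curv}
-\int_MK\psi=-2\pi\psi(p)+\int_M\partial_r^2\psi .
\end{equation}
Fix $o\in M$. Take $p=o$ and $\psi=\varphi^2$, where $\varphi$ is a fixed smooth function of $r/R$, equal to $1$ for $r\leq R$ and to $0$ for $r\geq2R$. By Step 1 and \eqref{curv}, $-\int K\psi\leq C$. The last term of \eqref{hopfid} is at most
\[
\tfrac12\int_{SM}\psi U^2\,d\Lambda+4\pi\int_M|\nabla\varphi|^2\leq\tfrac12\int_{SM}\psi U^2\,d\Lambda+C .
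\]
Letting $R\to\infty$ shows that $U\in L^2(\Lambda)$.

Consequently $\omega(x)=\int_{S_xM}|U|\,d\theta$ belongs to $L^2(M)$. For any $R_0$, Step 1 bounds the integral of $\omega$ over $B(o,R)\setminus B(o,R_0)$ by $CR\|\omega\|_{L^2(M\setminus B(o,R_0))}$. It follows that
\begin{equation}\label{small}
e(R):=\frac1R\int_{B(o,5R)}\omega\longrightarrow0\qquad\text{as }R\to\infty .
\end{equation}

\emph{Step 3: $U$ vanishes.} We use \eqref{hopfid} again, now with a cut-off supported in a thin sector whose vertex is far from $o$. The circle of radius $s$ about $o$ contains two points at distance $2s$, so it has length at least $4s$. The annulus $E_R=\{R\leq d(o,\cdot)\leq2R\}$ thus has area at least $6R^2$. By invariance of $\Lambda$,
\[
\int_{E_R}\int_{S_pM}\int_0^{3R}\omega(\exp_p rv)\,dr\,dv\,dp\leq3R\cdot2\pi\int_{B(o,5R)}\omega=6\pi R^2e(R).
\]
We can therefore choose $p\in E_R$ such that, in polar coordinates about $p$,
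\begin{equation}\label{goodp}
\int_{-\pi}^{\pi}\int_0^{3R}\omega\,dr\,d\theta\leq\pi e(R).
\end{equation}
Let $\theta=0$ be the direction of $o$. Fix smooth functions $0\leq\chi_1,\chi_2\leq1$, with $\chi_1$ supported in $(\frac12,3)$ and equal to $1$ on $[\frac34,\frac94]$, and $\chi_2$ supported in $(-1,1)$ and equal to $1$ on $[-\frac12,\frac12]$. For $0<\delta<12^{-4}$, put
\[
\psi_R=\chi_1(r/R)\,\chi_2(\theta/\delta).
\]
We examine the three terms of \eqref{hopfid} as $R\to\infty$ with $\delta$ fixed.

For each $q\in M$, the lower bound in \eqref{hol} gives $|\log_pq-\log_po|=O(R^{1/2})$. Hence $\psi_R(q)=1$ for all large $R$.

By the upper bound in \eqref{hol}, $\spt\psi_R$ lies within distance $\epsilon R$ of the segment $\{\theta=0,\ r\leq3R\}$, where $\epsilon=12\delta^{1/4}<1$. It is thus covered by at most $4/\epsilon$ balls of radius $2\epsilon R$, and has area at most $C\epsilon R^2$. Since $\psi_R(p)=0$ and $|\partial_r^2\psi_R|\leq CR^{-2}$, formula \eqref{curv} gives $|\int K\psi_R|\leq C\delta^{1/4}$.

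Finally, $|\nabla\psi_R|\leq C/R+C/(\delta J)$, and the area element is $J\,dr\,d\theta$. By \eqref{small} and \eqref{goodp},
\[
\int_M\omega|\nabla\psi_R|\leq C(1+\delta^{-1})e(R)\longrightarrow0 .
\]
Fatou's lemma now yields $\int U^2\,d\Lambda\leq C\delta^{1/4}$. As $\delta$ is arbitrary, $U=0$ almost everywhere. Then \eqref{hopfid} gives $\int K\psi=0$ for every $\psi$, so $K=0$.
\end{proof}

\begin{lemma}\label{symmetric}
Under \textbf{H4} or \textbf{H5}, $M$ is flat.
\end{lemma}

\begin{proof}
By \eqref{hol}, $\log_p$ takes an $\epsilon$-separated subset of $B(p,R)$ to an $\epsilon^4/(256R^3)$-separated subset of a Euclidean ball of radius $R$. Such a set therefore has at most
\begin{equation}\label{count}
\big(1+512(R/\epsilon)^4\big)^n
\end{equation}
points. Under \textbf{H4}, $M$ is the universal cover of a compact manifold without conjugate points. Applying \eqref{count} to an orbit of the deck group shows that this group has polynomial growth, and Theorem \ref{lebedeva} applies.

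Now assume \textbf{H5}. By de Rham's theorem, $M=\R^k\times M'$, where $M'$ has no non-zero parallel vector field. The factor $M'$ is homogeneous, has no cut points and satisfies \eqref{hol}. Suppose that it is not a point, and let $G$ be the identity component of its isometry group. By \eqref{count} and homogeneity, $M'$ has polynomial volume growth. So does $G$, since it acts transitively with compact stabilizers.

Regard the Lie algebra of $G$ as a space of Killing fields, and let $V$ be a minimal non-zero $\Ad(G)$-invariant subspace. We claim that $\Ad(G)|_V$ is bounded; the argument is Burnside's. The real algebra spanned by this group acts faithfully and irreducibly, so it is simple. The form $\operatorname{tr}(AB)$ on it is non-degenerate, because its kernel is a proper two-sided ideal. Choose a basis of the algebra from the group. By Theorem \ref{typeR}, the pairing of any group element with any basis element has modulus at most $\dim V$. This proves the claim.

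It follows that $V$ has an invariant norm. Fix $o\in M'$ and choose $Z$ in the unit sphere of $V$ maximizing $|Z(o)|$. By invariance and transitivity, $|Z(q)|\leq|Z(o)|$ for every $q$. Rescale so that $|Z(o)|=1$, and let $\phi_t$ be the flow of $Z$. Since $o$ is a critical point of $|Z|^2$, the orbit $\zeta(t)=\phi_t(o)$ is a geodesic. Its Busemann function satisfies $\beta^-(\phi_tq)=\beta^-(q)+t$. As $\beta^-$ is $1$-Lipschitz and $|Z|\leq1$, we get $\nabla\beta^-=Z$ almost everywhere. Thus $Z$ is a gradient as well as a Killing field. So $\nabla Z$ is both symmetric and skew, and $Z$ is parallel, a contradiction.
\end{proof}

\begin{theorem}\label{main}
Let $m\geq3$, and let $M$ be a complete, connected Riemannian manifold satisfying at least one of \textbf{H1}--\textbf{H5}. For the cost \eqref{cost}, the following are equivalent.
\begin{enumerate}
\item $M$ is isometric to $\R^n$.
\item For all compactly supported marginals with $\mu_1$ absolutely continuous, \eqref{MK} has a unique solution, and it is a Monge solution.
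\item For all marginals with smooth, compactly supported densities, \eqref{MK} has at least one Monge solution.
\item $M$ admits no two-valued optimizer with $m$ marginals.
\end{enumerate}
\end{theorem}

\begin{proof}
That (1) implies (2) is the theorem of Gangbo and \'Swi\c{e}ch, in the form given in \cite{P}; it is also the case $\kappa=0$ of Theorem \ref{local} below. Clearly (2) implies (3), and (3) implies (4). Assume (4). By Theorem \ref{holder}, $M$ has no cut points and satisfies \eqref{hol}. So one of \textbf{H2}--\textbf{H5} holds, and $M$ is flat by Lemmas \ref{focal}--\ref{symmetric}. Being complete and simply connected, it is isometric to $\R^n$.
\end{proof}

\begin{remark}\textbf{(The Monge problem.)}
For the marginals of a two-valued optimizer $\gamma$, the infimum of the cost over transport maps is not attained. Indeed, Pratelli's theorem \cite{Pr} says that the two marginal Monge and Kantorovich infima agree for a continuous cost and a non-atomic source. Applied to $\mu_1$ and the projection of $\gamma$ to $M^{m-1}$, it shows that the infimum over maps equals the minimum in \eqref{MK}.
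\end{remark}

\begin{remark}\label{left}\textbf{(The remaining case.)}
Suppose that $M$ is not Euclidean and satisfies statement (3). By Theorems \ref{holder} and \ref{main}, $M$ is then a non-flat metric on $\R^n$, $n\geq3$, all of whose geodesics minimize, which obeys \eqref{hol} at every point and scale, and which violates \textbf{H2}, \textbf{H4} and \textbf{H5}. We know of no such metric, but we have not proved that none exists.
\end{remark}

\section{Examples and applications}

In the first two subsections we find the scale below which the Gangbo--\'Swi\c{e}ch theorem holds on a curved manifold. In the third we obtain a characterization of $\R^n$ which needs none of \textbf{H1}--\textbf{H5}. Throughout, $N=\min\{n,m-2\}$.

\subsection{Marginals with small supports}

For a fixed metric and a fixed $m$, Monge solutions on sufficiently small balls follow by rescaling from Pass's result on $C^2$ perturbations of the Euclidean cost \cite[Example 4.1]{P1}. The point of the next theorem is the dependence on $m$, $n$ and the curvature.

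\begin{theorem}\label{local}
There is a universal constant $\varepsilon_0>0$ with the following property. Let $E=\bigcup_i\spt\mu_i$ have diameter at most $D>0$. Suppose that, within distance $2D$ of $E$, the injectivity radius exceeds $2D$ and the sectional curvatures lie in $[-\kappa,\kappa]$. If
\[
\kappa D^2\leq\varepsilon_0/N
\]
and $\mu_1$ is absolutely continuous, then \eqref{MK} has a unique solution, and it is a Monge solution.
\end{theorem}

\begin{proof}
We first show that there is a universal $C_1$ such that, if $\varepsilon_0$ is small, then for $p\in E$ and $|a|,|b|\leq D$,
\begin{equation}\label{mixed}
\big|D^2_{ab}F_p(a,b)[h,k]+\langle h,k\rangle\big|\leq C_1\kappa D^2|h||k| .
\end{equation}
The implied constants in this paragraph are universal and refer to operator norms. By polarization, the curvature tensor is $O(\kappa)$ on $\overline B(p,2D)$. By the Jacobi equation, the differential of the exponential map along any segment of length at most $2D$ in this ball differs from parallel transport by $O(\kappa D^2)$. Put $y=\exp_pa$ and $z=\exp_pb$. The minimizing segment from $y$ to $z$ has length at most $2D$ and lies in the ball. From $\nabla_yf=-\log_yz$ we get
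\[
-D^2_{ab}F_p(a,b)[h,k]=\big\langle(d\exp_p)_ah,\ \big((d\exp_y)_{\log_yz}\big)^{-1}(d\exp_p)_bk\big\rangle .
\]
Up to $O(\kappa D^2)|h||k|$, this is $\langle h,Hk\rangle$, where $H$ is parallel transport around the triangle $p,z,y$. The geodesics from $p$ to the opposite side span a disc of area $O(D^2)$, by the estimate on $d\exp_p$. The norm of $H-\mathrm{Id}$ is bounded by a constant times this area times the curvature bound \cite[Chapter 6]{BuK}. This proves \eqref{mixed}.

Now let $\gamma$ be a solution. As in \cite{KPtwist}, we show that $\spt\gamma$ has at most one point over each $p$ at which the potential $u_1$ of Theorem \ref{duality} is differentiable. Let $x^+,x^-\in\spt\gamma$ have first entry $p$. For $j\geq2$, write $x_j^+=\exp_pa_j$ and $x_j^-=\exp_p(a_j+h_j)$, with both vectors of length at most $D$. Both gradients $\nabla_{x_1}c(x^\pm)$ equal $\nabla u_1(p)$, so
\[
\sum_{j\geq2}h_j=0 .
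\]
In particular, the $h_j$ span a space of dimension at most $N$. Suppose that $L=\sum_{j\geq2}|h_j|$ is positive.

Put $\epsilon=C_1\kappa D^2$. Integrating \eqref{mixed} gives $w_{ij}\leq\langle h_i,h_j\rangle+\epsilon|h_i||h_j|$ for $i,j\geq2$. For $A\subseteq\{2,\dots,m\}$ and $h_A=\sum_{i\in A}h_i$, it follows that
\begin{equation}\label{cut}
0\leq W(A)\leq-|h_A|^2+\epsilon L^2/4 .
\end{equation}
Let $g$ be a standard Gaussian vector in the span of the $h_j$. Then $\mathbb E\sum_j|\langle h_j,g\rangle|=\sqrt{2/\pi}\,L$, while $\mathbb E|g|\leq\sqrt N$. So some unit vector $e$ satisfies $\sum_j|\langle h_j,e\rangle|\geq L\sqrt{2/(\pi N)}$. For $A=\{j:\langle h_j,e\rangle>0\}$ we have $\langle h_A,e\rangle=\frac12\sum_j|\langle h_j,e\rangle|$, and therefore
\[
|h_A|^2\geq\frac{L^2}{2\pi N}.
\]
This contradicts \eqref{cut} if $C_1\varepsilon_0<2/\pi$. Hence $x^+=x^-$.

Since $u_1$ is differentiable $\mu_1$ almost everywhere, every solution is a Monge solution. The average of two solutions is again a solution, and it lies on a graph only if the two coincide. This gives uniqueness.
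\end{proof}

\subsection{Sharpness on the sphere}

\begin{proposition}\label{sphere}
For all $n\geq2$ and $m\geq3$, the unit sphere $S^n$ admits a two-valued optimizer for which $\bigcup_i\spt\mu_i$ has diameter less than $\sqrt{12/N}$.
\end{proposition}

\begin{proof}
Fix $p\in S^n$. As $N\leq n$, there are unit vectors $e_0,\dots,e_N\in T_pS^n$ with sum zero and $\langle e_i,e_j\rangle=-1/N$ for $i\neq j$. Put $r=\sqrt{6/N}<\pi$ and $y_i=\exp_p(re_i)$. The common distance $\ell$ between the $y_i$ satisfies
\[
\sin^2(\ell/2)=\tfrac12(1+1/N)\sin^2r .
\]
On $(0,\pi)$ we have $\log(\sin t/t)=-t^2/6-t^4/180-\cdots$, with all coefficients negative. Comparing $t=r/\sqrt2$ with $t=r$ gives
\[
\sin^2(r/\sqrt2)\geq\tfrac12e^{r^2/6}\sin^2r=\tfrac12e^{1/N}\sin^2r>\sin^2(\ell/2).
\]
Hence $\ell<\pi$ and $\ell<\sqrt2\,r$.

Since $N+1\leq m-1$, we may take $x^+=(p,\dots,p)$ and $x^-=(p,\dots,p,y_0,\dots,y_N)$ in Proposition \ref{construct}. There are no cut pairs. The gradients with respect to the common entries vanish at both points. For distinct $i,j\in I$ we have $w_{ij}=r^2-\ell^2/2>0$. The proposition applies, and the set $\{p,y_0,\dots,y_N\}$ has diameter less than $\sqrt2\,r=\sqrt{12/N}$.
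\end{proof}

For $N\geq5$ this example satisfies the injectivity hypothesis of Theorem \ref{local}. The threshold $\varepsilon_0/N$ is therefore optimal up to the value of the constant.

\subsection{Products}

In Euclidean space the Gangbo--\'Swi\c{e}ch theorem holds in every dimension, and so it passes from $\R^n$ to its powers. No other manifold has this property.

\begin{theorem}\label{products}
Let $M$ be any complete, connected Riemannian manifold not isometric to $\R^n$. Then, for some $k\geq1$ and $m\geq3$, the Riemannian product $M^k$ admits a two-valued optimizer with $m$ marginals.
\end{theorem}

\begin{proof}
If $M$ is flat, then it has a cut point, and Theorem \ref{main} applies with $k=1$. Otherwise, choose orthonormal $e_1,e_2\in T_pM$ spanning a plane of curvature $K\neq0$. For $a,b$ in this plane, the standard expansion of the distance reads
\[
F_p(a,b)=\tfrac12|a-b|^2-\tfrac K6\det(a,b)^2+O\big((|a|+|b|)^5\big).
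\]
For small $s>0$, define two lists of vectors, each with sum zero, by
\[
\begin{array}{lll}
(a_i^+)=(se_1,-se_1,se_2,-se_2),&(a_i^-)=(0,0,0,0),&\text{if }K>0,\\[2pt]
(a_i^+)=(se_1,-se_1),&(a_i^-)=(se_2,-se_2),&\text{if }K<0 .
\end{array}
\]
Let $y_i^\pm=\exp_pa_i^\pm$, and define $w_{ij}$ from these points by \eqref{wij}, allowing $i=j$. The signed measure $\nu=\sum_i(\delta_{a_i^+}-\delta_{a_i^-})$ has mass zero and mean zero. Its matrix of second moments is $Q=\operatorname{diag}(2s^2,2s^2\operatorname{sign}K)$. Therefore
\[
\sum_{i,j}w_{ij}=-\iint F_p\,d\nu\,d\nu=\tfrac K3\det Q+O(s^5)=\tfrac43|K|s^4+O(s^5).
\]
Fix $s$ so small that this is positive, that $y_i^+\neq y_i^-$, and that there are no cut pairs among $p$ and the $y_i^\pm$. Repeating each entry of both lists $q$ times multiplies the full sum by $q^2$ and its diagonal part by $q$. For large $q$ we obtain lists, of length $l$ say, with
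\[
\sum_i\log_py_i^\pm=0,\qquad\sum_{i\neq j}w_{ij}>0 .
\]

Take $k=l!$ and index the factors of $M^k$ by the permutations $\pi$ of $\{1,\dots,l\}$. Put $P=(p,\dots,p)$ and $Y_i^\pm=(y^\pm_{\pi(i)})_\pi$. Consider the two configurations $(P,Y_1^\pm,\dots,Y_l^\pm)$, with $m=l+1$. They contain no cut pairs, and the gradient of $c$ in the first entry vanishes at both. Squared distances add over the factors. Hence, for any two distinct indices among the last $l$, the quantity \eqref{wij} computed in $M^k$ equals $(l-2)!\sum_{i\neq j}w_{ij}>0$. Proposition \ref{construct} completes the proof.
\end{proof}

\end{document}
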